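# ONLINE BIN PACKING: LIMITS OF THE ASYMPTOTICALLY EXACT APPROACH

Claude

*Autonomous unpublished manuscript*

## 1.

In the bin packing problem, a list $S=(a_1,\dots,a_n)$ of objects with weights in $I_B=\{1,\dots,B\}$ has to be distributed among as few bins of capacity $B$ as possible. We take the weights to be independent, with a common distribution $p=(p_r)$ of mean $\alpha_pB$.

Gimadi and Zalyubovskii [1] pack in advance an *estimative list*, which majorizes $S$ with high probability, and put the objects of $S$ in its places. They state the failure probability $O(B/n^2)$ and the relative errors $O(\sqrt{B\ln n/n})$ for $B$-asymmetric distributions and $O(\sqrt{B\ln n/(\alpha_pn)})$ for $B$-regular ones. Given $n$ and $p$, their algorithm can be run online. We ask what relative error $\varepsilon$ any online algorithm can attain with failure probability $\delta$.

Earlier work on online packing mostly concerns mean values. For weights uniform on $[0,1]$ and known $n$, the least mean unused space has order $\sqrt n$ (see [2]). For arbitrary distributions, the mean excess over the optimum can be made $O(\sqrt n\ln^{3/4}n)$ (see [3]), and $O(\sqrt n)$ if $n$ is known (see [4]). Asymptotic exactness is possible even without knowledge of $p$ (see [5]). For fixed $B$ and $p$ and known $n$, the mean excess can be bounded by a constant depending on $B$ and $p$ (see [6]). Exponential tail bounds with a similar dependence are known for allocation problems (see [7]). None of these works gives an excess of order below $\sqrt n$ uniformly over the classes of [1].

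In the present article we put $L=\ln(1/\delta)$ and assume that $\ln n\le L\le c_0n$, where $c_0$ is a small constant. For online algorithms that know $n,B,p,\delta$ we prove the following.

- On the $B$-asymmetric class with any $B\ge15$, the best relative error is $\Theta((L/n)^{2/3})$. For $B\ge n^{1/3}$ the lower bound already holds for the **uniform** distribution on $I_B$. Thus, in this range, the least failure probability is $\exp(-\Theta(n\varepsilon^{3/2}))$.
- For every non-increasing distribution and every $B$, an excess of $O(n^{1/3}L^{2/3}+(nL)^{2/5})$ bins is attainable. This is best possible on that class when $L\ge n^{1/4}$ and $B\ge n^{1/3}$.
- On the $B$-regular class, the relative error $O(\sqrt{L/(\alpha_pn)})$ is attainable when $L\le c_0\alpha_pn$. This is best possible for every $B=2^Q\ge8$ when $\alpha_p$ has order one, and for every order of $\alpha_p$ when $B\ge n$.

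So the factor $B$ can be removed from both error bounds of [1]. Apart from this, the bound for regular distributions cannot be improved online, not even in its logarithm. In the bound for asymmetric distributions, the exponent $1/2$ can be raised to $2/3$ and no further.

Section 2 contains the definitions, and Section 3 the main lower bound. In Section 4 we describe an algorithm with two estimative lists. Sections 5–7 treat the three classes. Filling a prepared packing by best fit is the method of [3], [4], and recomputing the plan is used in [4], [6]. Rare objects whose best use depends on later fluctuations appear in the lower bound of [8] for the multisecretary problem.

## 2.

An *online* algorithm $\mathcal A$ places $a_i$ before seeing $a_{i+1}$ and never moves it. It may be randomized, and our lower bounds do not restrict its running time. Let $F_{\mathcal A}$ be the number of bins it uses, and $F^*$ the optimum for $S$. As in [1], $\mathcal A$ *satisfies the estimates* $(\varepsilon,\delta)$ if
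$$\Pr\{F_{\mathcal A}>(1+\varepsilon)F^*\}\le\delta .$$

Throughout, $n\ge2$ and $\ln n\le L\le c_0n$. The letters $c,C$ and the symbol $O$ refer to positive absolute constants. The constant $c_0$ is chosen last and is small enough, so that $n$ and $L$ are large.

We identify a list with its characteristic function: $S(r)$ is the number of objects of weight $r$. For a real function $f$ on $I_B$ we write
$$f(J)=\sum_{r\in J}f(r),\qquad \|f\|=\max_{J\text{ an interval}}|f(J)|,\qquad v(f)=\frac1B\sum_r rf(r).$$
We call $v(f)$ the *volume* of $f$, and we put $x^+=\max(x,0)$. A weight is *small* if it is less than $B/2$, and *large* if it is greater than $B/2$.

We use the following notions from [1]. A *$b$-bundle* is one object of weight $b$ or two objects of total weight $b$. A function $f\ge0$ is

- *$b$-symmetric* if it is a non-negative combination of $b$-bundles;
- *$B$-asymmetric* if $f(r)\le f(B-r)$ for all $r\le B/2$;
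- *$B$-regular*, for $B=2^Q$, if it is a sum of $2^k$-symmetric functions $f^{(k)}$, $1\le k\le Q$.

For $B=2^Q$, non-increasing functions are $B$-regular ([1], Lemma 1).

## 3.

The lower bound rests on objects slightly lighter than $B/3$. A surplus of them should be packed three to a bin, unless extra large objects arrive later. An online algorithm has to choose before it knows which case occurs.

For a simple symmetric random walk $X_0=0,X_1,\dots,X_m$ and integers $h\ge1$ and $u$, let $E(u)$ be the event
$$\max_jX_j\le u^++2h,\qquad |X_m-u|\le h .$$

**Lemma 1.** *Let $\mu=\min(1,h/\sqrt m)$. Then $\Pr\{\max_jX_j\le2h\}\ge c\mu$. If $m\ge2(|u|+h)$, then $\Pr\{E(u)\}\ge c\mu^3e^{-2u^2/m}$.*

**Proof.** Put $\pi(x)=\Pr\{X_m=x\}$ for $x\equiv m\pmod2$. For $0\le x\le m$ we have $\pi(x+2)/\pi(x)=(1-t)/(1+t)$, where $t=(x+1)/(m+1)$. This ratio is at most $e^{-2t}$, and it is at least $e^{-3t}$ if $t\le1/2$. Hence
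$$\pi(x')\le\pi(x)e^{-(x'^2-x^2)/(4m)}\quad(|x|\le x'),\qquad \pi(x)\ge cm^{-1/2}e^{-x^2/m}\quad(|x|\le m/2).$$

By reflection, the first probability equals $\Pr\{-2h-1\le X_m\le2h\}\ge c\mu$.

Now let $b=u^++2h+1$ and $|x-u|\le h$. Since $(2b-x)^2-x^2\ge8h^2$, reflection gives
$$\Pr\{\max_jX_j<b,\ X_m=x\}=\pi(x)-\pi(2b-x)\ge\pi(x)\mu^2/2 .$$
It remains to sum over $|x-u|\le\min(h,\sqrt m)$, where $x^2\le2u^2+2m$. $\square$

Fix an integer $\theta$ with $B/4<\theta\le B/3$. A *triple* is a bin containing three objects of weight at least $\theta$. All three weights then lie in $[\theta,B-2\theta]$. Let $\Lambda$ be the number of large objects plus half the number of objects of weight $B/2$. For integers $1\le x<B/2$ put
$$W(x)=S([x,B/2))-S((B/2,B-x]),$$
and let $U=\max_xW(x)^+$ and $U'=\max_{x>B/3}W(x)^+$.

**Lemma 2.** *A packing of $S$ with $\tau$ triples uses at least $\Lambda+\max\{\tau,(W(\theta)-\tau)/2\}$ bins. Moreover, $F^*\le\Lambda+U/3+U'/6+2$.*

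**Proof.** A triple contains no weight $\ge B/2$, so there are at least $\Lambda+\tau$ bins.

Assign the value $1$ to weights above $B-\theta$, the value $1/2$ to weights in $[\theta,B-\theta]$, and $0$ to the rest. The total value is $\Lambda+W(\theta)/2$. A triple has value $3/2$, and any other bin has value at most $1$. This gives the second lower bound.

Take the small objects in decreasing order, and match each, if possible, with an unmatched large object that fits with it. The number $\nu(x)$ of unmatched small objects of weight at least $x$ satisfies $\nu(x)=\max\{\nu(x+1),W(x)\}$. So $U$ small objects remain, and $U'$ of them exceed $B/3$. Pack these $U'$ objects two to a bin and the other $U-U'$ three to a bin. Finally, pair the objects of weight $B/2$. $\square$

Let $\bar a=\min(a,B-a)$ denote the *folded weight* of an object $a$.

**Lemma 3.** *Let $h$ be an integer with $n^{1/3}\le h\le cn$, where $c$ is small enough, and let $w=\sqrt{h/n}$. Suppose that $p$ is $B$-symmetric and*
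$$\Pr\{B/3<\bar a<B/2\}\ge\tfrac14,\quad \Pr\{\theta\le\bar a\le B/3\}\ge w,\quad \Pr\{\theta\le\bar a\le B-2\theta\}\le12w. \tag{1}$$
*Then every online algorithm satisfies*
$$\Pr\{F_{\mathcal A}>F^*+h\}\ge c\,n^{-2/3}\exp(-Ch^{3/2}/\sqrt n).$$

**Proof.** Call the last $s=\lfloor\sqrt{hn}/120\rfloor$ objects *late*, and the others *early*. Zones 1, 2, 3 consist of the objects with folded weights in $(B/3,B/2)$, $[\theta,B/3]$, $[1,\theta)$, respectively. By (1) and the inequalities of Markov and Chebyshev, the following hold together with probability at least $1/2$:

- at most $h$ late objects have folded weight in $[\theta,B-2\theta]$;
- zone 1 has at least $n/8$ early and at least $s/8$ late objects;
- zone 2 has between $\sqrt{hn}/2$ and $24\sqrt{hn}$ early objects.

Fix such a sequence of folded weights, and fix the random bits of the algorithm. Give an object in the three zones the sign $+1$ if it is small and $-1$ if it is large. These signs are independent and uniform. Order the objects by decreasing folded weight, breaking ties by index. We obtain six independent walks, an early and a late one for each zone. The number $W(x)$ is the sum of the signs over the folded weights in $[x,B/2)$.

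Require $E(0)$ of the early walk of zone 1 and $E(80h)$ of that of zone 2. Require also that the early walk of zone 3 never exceed $2h$. We have $h/\sqrt n\ge n^{-1/6}$ and $\sqrt{hn}\le h^2$, and $\sqrt{hn}/h$ is large. So by Lemma 1 these requirements hold with probability at least
$$c\,n^{-1/2}\cdot\exp(-Ch^2/\sqrt{hn})\cdot n^{-1/6}.$$
The early objects then contribute to $W(x)$ at most $2h$ for $x>B/3$, at most $84h$ for every $x$, and at least $78h$ for $x=\theta$.

Fix such early signs. They determine the number $\tau_0$ of triples present after the early objects. Every further triple needs a late object with weight in $[\theta,B-2\theta]$, so $\tau_0\le\tau\le\tau_0+h$. The late walk of zone 2 has at most $h$ steps. Require that the late walk of zone 3 never exceed $2h$, and distinguish two cases.

If $\tau_0\ge7h$, require $E(-80h)$ of the late walk of zone 1. The late objects contribute to $W(x)$ at most $2h$ for $x>B/3$ and at most $-76h$ for $x\le B/3$. Thus $U'\le4h$ and $U\le8h$. By Lemma 2,
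$$F_{\mathcal A}-F^*\ge7h-10h/3-2>h.$$

If $\tau_0<7h$, require $E(0)$ instead. Then $U'\le4h$, $U\le88h$, $W(\theta)\ge76h$ and $\tau<8h$. By Lemma 2,
$$F_{\mathcal A}-F^*\ge34h-30h-2>h.$$

The late walks have length at most $s\le h^2$. In either case, Lemma 1 gives the late requirements a conditional probability of at least $c\exp(-Ch^2/s)$. $\square$

**Theorem 1.** *For every $B\ge15$ there is a $B$-symmetric distribution, depending on $n$ and $\delta$, for which every online algorithm satisfies*
$$\Pr\{F_{\mathcal A}>F^*+cn^{1/3}L^{2/3}\}>\delta .$$
*If $B\ge n^{1/3}$, the uniform distribution on $I_B$ has this property. For these distributions, the estimates $(\varepsilon,\delta)$ require $\varepsilon\ge c(L/n)^{2/3}$.*

**Proof.** Take $h=\lceil cn^{1/3}L^{2/3}\rceil$, with $c$ so small that $Ch^{3/2}/\sqrt n\le L/6$ in Lemma 3. Since $L$ is large and $L\le c_0n$, this $h$ is admissible. Since $n^{-2/3}\ge e^{-2L/3}$, the probability in that lemma is at least a constant times $e^{-5L/6}$, which exceeds $\delta$. It remains to check (1).

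For $B\ge15$ take $\theta=\lfloor B/3\rfloor$ and $r=\lceil B/2\rceil-1>B-2\theta$. Give probability $w/2$ to each of $\theta$ and $B-\theta$, and $(1-w)/2$ to each of $r$ and $B-r$.

For the uniform distribution with $B\ge n^{1/3}$, the capacity is large, which gives the first inequality in (1). Also $Bw\ge1$. Take $j=\lceil Bw\rceil\le2Bw$ and $\theta=\lfloor B/3\rfloor-j+1>B/4$. The intervals $[\theta,B/3]$ and $[\theta,B-2\theta]$ contain $j$ and at most $3j$ integers, respectively. Each of these folded weights has probability $2/B$, and (1) follows.

The last assertion holds because $F^*\le n$. $\square$

## 4.

A *fractional packing* of $f\ge0$ represents $f$ as a non-negative combination of feasible bin contents. Let $\Phi(f)$ be the least sum of the coefficients, so that $\Phi(S)\le F^*$. Call $f$ *$b$-perfect* if it is a non-negative combination of lists of total weight exactly $b$. We need four known facts.

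**(a)** By duality, $\Phi(f)=\max\sum_r y(r)f(r)$ over the functions $y$ that give every feasible bin a value at most $1$. Replacing $y(r)$ by the largest value of a list of total weight at most $r$, we may take $y$ non-negative, non-decreasing and superadditive. Summation by parts then gives $|\Phi(f)-\Phi(f')|\le\|f-f'\|$.

**(b)** Adding a $B$-bundle with multiplicity $t$ increases $\Phi$ by exactly $t$. Indeed, an object $B-r$ can always be exchanged with all the companions of an object $r$.

**(c)** The polynomial algorithm of Karmarkar and Karp [9] packs a list $T$ of $O(n)$ objects into $\Phi(T)+O(\ln^2n)$ bins (see also [4], Proposition 1).

**(d)** If $j\le b$ and $b$ divides $mj(j+1)/2$, then $m$ copies of each of $1,\dots,j$ can be packed into completely full bins of capacity $b$ (the Perfect Packing Theorem [10]). Consequently, a non-increasing function $f\ge0$ vanishing above $b$ is $b$-perfect.

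Rounding down the partial sums of $f\ge0$ gives a list $T$ with $\|T-f\|\le1$. If $f$ is $b$-symmetric, we round it in this way below $b/2$, reflect, and round at $b/2$ and $b$ separately. This gives a list of $b$-bundles with $\|T-f\|\le5$.

We write $a_i=G(Y_i)$, where $G$ is non-decreasing and the $Y_i$ are independent and uniform on $[0,1]$.

**Lemma 4.** *Fix $m\le n$ of the points $Y_i$. With probability at least $1-\delta/4$, every interval $I\subset[0,1]$ contains $m|I|+O(\sqrt{m|I|L}+L)$ of them. Also, with probability at least $1-\delta/4$,*
$$F^*\ge v(S)\ge\alpha_pn-C\sqrt{\alpha_pnL}. \tag{2}$$

**Proof.** Apply Bernstein's inequality to each of the at most $n^2\le e^{2L}$ intervals whose ends are multiples of $1/n$. Any other interval lies between two such intervals, possibly empty, whose lengths differ by at most $2/n$. Inequality (2) is the Chernoff bound for the variables $a_i/B\in[0,1]$. $\square$

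Regard the objects of a packed list $T$ as *slots*. Under the *best fit rule*, an arriving object takes the smallest free slot that can hold it. If there is none, the object is *rejected*. The next lemma is a form of the usual queueing bound (cf. [4]).

**Lemma 5.** *Suppose that $S'(J)\le T(J)+d$ for all intervals $J$, where $d\ge0$. Then the best fit rule rejects at most $d$ objects of the list $S'$, and the list $P$ of occupied slots satisfies $\|P-S'\|\le d$.*

**Proof.** The number $d_r=S'([1,r])-P([1,r])\ge0$ counts the objects of weight at most $r$ that are rejected or take a slot above $r$. Let $r'\le r$ be the largest weight of a slot that stays free, or $0$ if there is none. Then $d_{r'}=0$, and all slots in $(r',r]$ are occupied. So $d_r=(S'-T)((r',r])\le d$. Both claims follow. $\square$

We now describe the algorithm $\mathcal A_2$. Its parameter $h$ will be either $n^{1/3}L^{2/3}$ or $n^{1/3}L^{2/3}+(nL)^{2/5}$. Put $\sigma=\lceil C_0h^2/L\rceil$, where the constant $C_0\ge1$ is fixed in Section 6. Then
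$$\sigma\le n/4,\qquad L\le h\le\sqrt{nL},\qquad nL/\sigma\le h,\qquad \sqrt{\sigma L}=O(h).$$
The algorithm starts from a function $t$ and a packed list $T$ such that
$$(n-2\sigma)p\le t\le(n-\sigma)p,\qquad \|T-t\|=O(1). \tag{3}$$

1. Place the list $S_1$ of the first $n-3\sigma$ objects into $T$ by best fit. Let $V$ be the list of slots left free.
2. Put $\varphi=3\sigma p-V$. Define the second estimative list $Z$ by $Z([1,r])=\lceil\max_{0\le r'\le r}\varphi([1,r'])\rceil$, and pack it.
3. Place the list $S_2$ of the remaining objects into $V+Z$ by best fit.

Every rejected object gets its own bin. The packings of $T$ and $Z$ are specified in Sections 5 and 6.

**Lemma 6.** *Suppose that the interval bound of Lemma 4 holds for $S_1$ and for $S_2$. Then $\mathcal A_2$ rejects $O(h)$ objects, and $\|t+Z-S\|=O(h)$.*

**Proof.** Since $C\sqrt{np(J)L}\le\sigma p(J)+O(nL/\sigma)$, every interval $J$ satisfies
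$$(n-4\sigma)p(J)-O(h)\le S_1(J)\le(n-2\sigma)p(J)+O(h).$$
By the upper bound, (3) and Lemma 5, step 1 rejects $O(h)$ objects, and $\|T-V-S_1\|=O(h)$. By the lower bound,
$$\varphi(J)\ge3\sigma p(J)+S_1(J)-t(J)-O(h)\ge-O(h).$$
Hence $\|Z-\varphi\|=O(h)$. As $\|S_2-3\sigma p\|=O(h)$, we obtain $\|V+Z-S_2\|=O(h)$. So step 3 also rejects $O(h)$ objects. Finally, $T+Z-S=(T-V-S_1)+(V+Z-S_2)$. $\square$

## 5.

**Theorem 2.** *For every $B$ and every $B$-asymmetric $p$, there is an online algorithm, polynomial in $n$ and $B$, that uses at most $F^*+O(n^{1/3}L^{2/3})$ bins with probability at least $1-\delta$. It satisfies the estimates $(\varepsilon,\delta)$ with $\varepsilon=O((L/n)^{2/3})$.*

**Proof.** Take $h=n^{1/3}L^{2/3}$ and $t=(n-\sigma)p$. This function is the sum of a $B$-symmetric function and a function supported on large weights. Rounding the two parts gives $T=T_0+T_1$, where $T_0$ consists of $B$-bundles and $T_1$ of large objects. Give each bundle and each slot of $T_1$ its own bin.

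In step 2, pack $T_1+Z$ by (c). Distinct slots of $T_1$ lie in distinct bins of this packing, so it can be realized without moving any object. By (b), (a) and Lemma 6,
$$F_{\mathcal A_2}\le v(T_0)+\Phi(T_1+Z)+O(h)=\Phi(T+Z)+O(h)\le F^*+O(h).$$
Since $\alpha_p\ge1/2$, inequality (2) gives $F^*\ge n/4$. The events used fail with total probability at most $3\delta/4$. $\square$

## 6.

For non-increasing distributions, fact (b) is not enough. A surplus of light objects may be needed to fill gaps that appear only at the end, yet most of these objects must be placed earlier. We let them stand in for heavier objects, which can be held in reserve. The justification needs a stable form of (d).

**Lemma 7.** *There is an absolute constant $0<c_1<1$ with the following property. Let $f,f'\ge0$ vanish above $b/2$, let $f$ be non-increasing, and let $v(|f'-f|)\le c_1v(f)$. Then $f'$ is $b$-perfect.*

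**Proof.** By (a), applied with capacity $b$, it suffices to prove that $\sum(y(r)-r)f'(r)\le0$ for every superadditive $y$ with $y(b)\le b$. Let $1+\kappa=\max_{r\le b/2}y(r)/r$, attained at $r_0$. We may assume that $\kappa>0$. The function
$$z(r)=((1+\kappa)r-y(r))/\kappa$$
is subadditive, is non-negative for $r\le b/2$, and has $z(r_0)=0$ and $z(b)\ge b$. We must show that $\sum(z(r)-r)f'(r)\ge0$.

Subtracting a multiple of $r_0$ from $b$, we find $b'\in[b/2,3b/4]$ with $z(b')\ge b\ge4b'/3$. Put $\lambda=2^{-11}$, $D=2^{29}$ and $\bar z(r)=\min(z(r),Dr)$. We claim that
$$\sum_{r\le j}\bar z(r)\ge\frac76\sum_{r\le j}r\qquad(1\le j\le b/2). \tag{4}$$

Suppose that (4) fails for some $j$. Then its left side is less than $2j^2$. For $2\le r\le j$, the interval $[r/4,3r/4]$ contains at least $r/4$ integers $i$. Each of them satisfies $\bar z(i)+\bar z(r-i)\ge\min(z(r),Dr/4)$. Summing over $i$ gives
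$$\min(z(r),Dr/4)\le16j^2/r,$$
which also holds for $r=1$. As $D>64/\lambda^2$, we get $z(r)=\bar z(r)\le16j^2/r$ for $\lambda j\le r\le j$. In particular, $z(r)\le64r$ on $[j/2,j]$. Repeated halving extends this inequality to $[j/2,b]$.

By (d), pack the list $1,\dots,j$ fractionally into full bins of capacity $b'$. Call the weights below $\lambda j$ *tiny*. In a bin with $i\ge1$ tiny objects, group them together, and add other objects of the bin until the group weighs at least $j/2$. It then weighs at most $2ji$. So in every bin, $z(b')$ is at most the sum of $\bar z$ over the bin plus $128j$ for each tiny object. Summing over the bins, we obtain
$$\frac43\sum_{r\le j}r\le\sum_{r\le j}\bar z(r)+128\lambda j^2\le\sum_{r\le j}\bar z(r)+\frac18\sum_{r\le j}r.$$
This contradicts the failure of (4).

Since $f$ is non-increasing, (4) gives $\sum(\bar z(r)-r)f(r)\ge\frac16\sum rf(r)$. As $|\bar z(r)-r|\le Dr$ and $z\ge\bar z$, the constant $c_1=1/(6D)$ suffices. $\square$

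In the rest of this section, $p$ is non-increasing, $\eta=c_1/7$ and $h=n^{1/3}L^{2/3}+(nL)^{2/5}$.

**Lemma 8.** *Let $C_0$ be large enough. With probability at least $1-3\delta/4$, the hypothesis of Lemma 6 holds, and there is a function $\xi$ such that*
$$\|S-np-\xi\|=O(h),\qquad |\xi|\le\eta\sigma p,\qquad \Big(\sum_{r\in J}|\xi(r)|\Big)^2=O(\sigma h\,p(J))\ \text{ for all }J. \tag{5}$$

**Proof.** Divide $[0,1]$ into $k=\lceil nL/h^2\rceil\le2nL/h^2$ equal cells. Let cell $j$ contain $n/k+\Delta_j$ of the points $Y_i$. Let $\Delta$ be the function equal to $k\Delta_j$ on cell $j$, and let $\xi(r)$ be its integral over $G^{-1}(r)$.

By Lemma 4 for $S_1$ and $S_2$, the number of points in any subinterval of a cell deviates from its mean by $O(h)$. Whole cells contribute nothing to $(S-np-\xi)(J)$, so the first relation follows. Also $|\Delta|\le Ckh\le2Ch^2/L$, with $C$ independent of $C_0$. This gives the second relation.

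For a unit vector $y\in\mathbb R^k$, the sum $\sum y_j\Delta_j$ consists of $n$ independent centered terms, bounded by $2$ and of variance at most $1/k$. Apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^k$ points, and note that $k(k+L)=O(n)$. With probability at least $1-\delta/4$ we get $\sum\Delta_j^2=O(n(k+L)/k)$. Hence
$$\int\Delta^2=O(n(k+L))=O(\sigma h),$$
where we used $h^5\ge(nL)^2$ and $h^3\ge nL^2$. The Cauchy–Schwarz inequality gives the third relation. $\square$

We now construct $t$. Let $H=\lceil B/2\rceil-1$ and $n'=n-\sigma$. Put $g(r)=p_r-p_{B-r}$ for $r\le H$, and $g(r)=0$ otherwise. Then $p-g$ is $B$-symmetric. Both $g$ and $e=(n'g-\sigma p)^+$ are non-increasing. Let $[1,u]$ be the support of $e$, with $u=0$ if $e=0$.

Start with $\rho=\min(\sigma p,n'g)$. Raise its values at $r=u+1,\dots,H$ continuously, one after another, up to $\sigma p_r$, and stop as soon as $v(\rho)=v(n'g)$. The resulting *reserve* $\rho$ is non-increasing, and $0\le\rho\le\sigma p$. Thus $t=n'p-\rho$ satisfies (3).

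**Lemma 9.** *The function $t$ is $B$-perfect. If $\xi$ satisfies (5), then*
$$\Phi(t)+\Phi(np+\xi-t)\le\Phi(np+\xi)+O(h).$$

**Proof.** We have $t=n'(p-g)-d+e$, where $d$ is the amount by which $\rho$ was raised. Here $d$ is supported above $u$, $d\le n'(p-g)$ and $v(d)\le v(e)$. In the bundles forming $n'(p-g)$, replace $d(r)$ objects of each weight $r$ by a multiple of $e$ of equal volume. This is possible because $e$ is $r$-perfect by (d). The remaining multiple of $e$ is $B$-perfect. Hence so is $t$.

Let $\omega=\Phi-v$ denote the *waste*. Put $N=np+\xi$ and $M=N-t=\sigma p+\rho+\xi$. We must prove that $\omega(M)\le\omega(N)+O(h)$. By (b), adding or removing $B$-bundles does not change the waste. For $r\le H$ write $\zeta(r)=\xi(r)-\xi(B-r)$, so that $|\zeta|\le2\eta\sigma p$. The function $f=\sigma g+\rho$ is non-increasing.

If $u=0$, then $t$ is $B$-symmetric and $\omega(M)=\omega(N)$. If $\rho=\sigma p$ on all of $[1,H]$, then removing bundles from $M$ leaves $f+\zeta$, with $|\zeta|\le2\eta f$. In this case $\omega(M)=0$ by Lemma 7.

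In the remaining case $v(\rho)=v(n'g)$. Let $x>u\ge1$ be the last weight at which $\rho$ was raised. From $n'g(u+1)\le\sigma p_{u+1}$ we get $0<p_{u+1}\le2p_{B-u-1}\le2p_H$. By (5), the number $A=\sum_{u<r<B-u}|\xi(r)|$ therefore satisfies
$$A^2=O(\sigma hBp_H). \tag{6}$$

Remove all $B$-bundles from $N$, and call the result $N_0$. For $r\le H$ we have $N_0(r)=(ng+\zeta)^+(r)$ and $N_0(B-r)=(-ng-\zeta)^+(r)$. The latter vanishes for $r\le u$, so $N_0$ has at most $A$ large objects. On small weights $N_0=ng+\psi$, where $|\psi|\le|\zeta|$.

The function $M_0=N_0+\rho-n'g$ is non-negative and differs from $M$ only by bundles. It equals $f+\psi$ on small weights, agrees with $N_0$ above $x$, and has the same volume as $N_0$. Let $q$ and $f_x$ be the restrictions of $M_0$ and $f$ to $[1,x]$. Since $f\ge\sigma p$ below $x$, and $xp_x\le2(x-1)p_{x-1}$, we have
$$v(|q-f_x|)\le6\eta v(f_x),\qquad v(|\psi|)\le2\eta v(f)+A. \tag{7}$$

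We turn an optimal fractional packing of $N_0$ into a packing of $M_0$. If $\eta v(f)\le A$, retain all its bins. Otherwise, retain only the bins containing a large object. The number $A'$ of retained bins is $O(A)$. In the first case this follows from $\Phi\le2v$, $v(ng)=v(f)$ and (7), and in the second case $A'\le A$.

Delete all weights $\le x$ from the retained bins. The deleted volume is at most $v(q)$. Put $\gamma_0=32A'/(\eta\sigma p_H)$, and refill these bins from $q$ according to their free space $\gamma$.

- If $\gamma\le\gamma_0$, add nothing.
- If $\gamma_0<\gamma<2x$, put $j=\min(\gamma,x-1)\ge\gamma/4$. By (d), fill the space exactly with a multiple of the list $1,\dots,j$. The multiple per bin is at most $2\gamma/j^2\le32/\gamma$. Altogether this uses at most $\eta\sigma p_H\le\eta f(r)$ objects of each weight $r<x$, and these are available.
- Let $q'$ be what is then left of $q$. By (7) and Lemma 7, $q'$ is $\gamma$-perfect for every $\gamma\ge2x$. Fill the other spaces exactly with multiples of $q'$, until either the spaces or $q'$ run out.

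If $q'$ runs out, the retained bins have received at least the volume they lost, so their waste is at most $\omega(N_0)$. Otherwise their waste is at most $A'\gamma_0/B$, which is $O(h)$ by (6).

It remains to pack the rest of $M_0$ without waste. If $\eta v(f)\le A$, the rest is a multiple of $q'$, which is $B$-perfect. If $\eta v(f)>A$, the rest is a function $f'\ge0$ on small weights, obtained from $f+\psi$ by removing volume at most $A$. By (7), $v(|f'-f|)\le2\eta v(f)+2A\le4\eta v(f)$, and Lemma 7 applies. $\square$

**Theorem 3.** *For every $B$ and every non-increasing $p$, there is an online algorithm, polynomial in $n$ and $B$, that uses at most*
$$F^*+O\big(n^{1/3}L^{2/3}+(nL)^{2/5}\big)$$
*bins with probability at least $1-\delta$.*

**Proof.** Round $t$ to a list $T$ and run $\mathcal A_2$, packing $T$ and $Z$ separately by (c). By Lemmas 6 and 8, $\|Z-(np+\xi-t)\|=O(h)$. Now (a) and Lemma 9 give
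$$F_{\mathcal A_2}\le\Phi(t)+\Phi(np+\xi-t)+O(h)\le\Phi(np+\xi)+O(h)\le F^*+O(h).\qquad\square$$

**Remark.** For $L\ge n^{1/4}$ the first term dominates. Since the uniform distribution is non-increasing, Theorem 1 then matches this bound when $B\ge n^{1/3}$. For smaller $L$ we leave a gap. For example, at $\delta=n^{-2}$ and $B\ge n^{1/3}$, the worst-case excess on this class lies between the orders $n^{1/3}\ln^{2/3}n$ and $(n\ln n)^{2/5}$.

## 7.

Finally we show that the exponent $1/2$ cannot be improved on the whole regular class.

**Theorem 4.** *Let $B=2^Q\ge8$.*

(i) *If $p$ is $B$-regular and $L\le c_0\alpha_pn$, then some online algorithm satisfies the estimates $(\varepsilon,\delta)$ with $\varepsilon=O(\sqrt{L/(\alpha_pn)})$.*

(ii) *Let $0<\beta\le1$ and $L\le c_0\beta n$, and suppose that $\beta=1$ or $B\ge n$. Then there is a $B$-regular $p$, depending on $n$ and $\delta$, with $\beta/4\le\alpha_p\le\beta$, for which every online algorithm satisfying the estimates $(\varepsilon,\delta)$ has $\varepsilon\ge c\sqrt{L/(\alpha_pn)}$.*

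**Proof.** (i) Round each component $np^{(k)}$ to a list of $2^k$-bundles, and let $T$ be the union of these lists. Then $v(T)\le\alpha_pn+O(\sum_k2^k/B)=\alpha_pn+O(1)$. As in [1], packing the bundles in decreasing order fills all bins but the last.

Apply best fit separately within each range $J_i=(2^{i-1},2^i]$, $0\le i\le Q$. Only the components with $k\ge i$ meet $J_i$. So by Lemmas 4 and 5, this range has $O(\sqrt{np(J_i)L}+L+Q-i)$ rejected objects, each of volume at most $2^{i-Q}$. We have $\sum_i2^{i-Q}\le2$ and $\sum_i2^{i-Q}p(J_i)\le2\alpha_p$. By the Cauchy–Schwarz inequality, the rejected volume is $O(\sqrt{\alpha_pnL})$. Next Fit packs the rejected objects online into $O(\sqrt{\alpha_pnL})$ bins. Comparison with (2) proves (i).

(ii) Put $\nu=\beta n$ and $h=\lceil c\sqrt{\nu L}\rceil$, with $c$ small. Then $h\ge\sqrt\nu$, and $h/\nu$ is small. Call the weights $2B/8$, $3B/8$, $5B/8$ *twos*, *threes* and *fives*. Give probability $100h/n$ to twos, $(\beta-100h/n)/2$ to each of threes and fives, and $1-\beta$ to the weight $1$. These three parts are $B/2$-symmetric, $B$-symmetric and $2$-symmetric, respectively. So $p$ is $B$-regular, and $\beta/4\le\alpha_p\le\beta$. All objects of weight $1$ fit into one bin.

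Let there be $x$ twos, $\Lambda$ fives and $\Lambda+W$ threes. Let the algorithm form $\tau$ bins with four twos. Assign the value $1/3$ to twos and threes and $2/3$ to fives. These $\tau$ bins contain no five and have value $4/3$, while all others have value at most $1$. Hence
$$F_{\mathcal A}\ge\Lambda+\max\{\tau,(x+W-\tau)/3\}.$$
On the other hand, $F^*\le\Lambda+W^+/2+x/4+3$, and $F^*\le\Lambda+1$ if $W\le-x$.

Call the last $\lfloor n/1000\rfloor$ objects late. With probability at least $1/2$ the following hold:

- $90h\le x\le110h$, and at most $h$ twos are late;
- threes and fives together number between $\nu/2000$ and $2\nu$, both among the early and among the late objects.

Fix such positions of the twos and of the objects of weight $1$, and fix the random bits of the algorithm. Threes and fives, with signs $+1$ and $-1$, form independent early and late walks. Require $E(0)$ of the early walk. Let $\tau_0$ count the bins with four twos after the early objects, so that $\tau_0\le\tau\le\tau_0+h$.

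If $\tau_0\ge2h$, require $E(-112h)$ of the late walk. Then $W\le-x$, and $F_{\mathcal A}-F^*\ge2h-1>h$.

If $\tau_0<2h$, require $E(0)$ instead. Then $|W|\le2h$ and $\tau<3h$, so $F_{\mathcal A}-F^*\ge x/12-8h/3-3>h$.

By Lemma 1, all the requirements hold with probability at least a constant times $e^{-Ch^2/\nu}\ge e^{-L/2}$, which exceeds $\delta$. On this event $F^*\le5\nu$. Therefore $\varepsilon\ge h/(5\nu)$. $\square$

## References

1. E.Kh. Gimadi and V.V. Zalyubovskii, *Bin packing: asymptotically exact approach*, Russian Mathematics (Iz. VUZ), 1997.
2. P.W. Shor, *The average-case analysis of some on-line algorithms for bin packing*, Combinatorica 6 (1986), 179–200.
3. W.T. Rhee and M. Talagrand, *On line bin packing with items of random size*, Math. Oper. Res. 18 (1993), 438–445.
4. S. Liu and X. Li, *Online bin packing with known T*, arXiv:2112.03200.
5. K.G. Darmasubramanian, S. Jha, A. Khan, and K.V.N. Sreenivas, *Optimal online bin packing under prophet, random-order, and learning-from-samples models*, arXiv:2612.34286.
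6. S. Banerjee and D. Freund, *Uniform loss algorithms for online stochastic decision-making with applications to bin packing*, ACM SIGMETRICS, 2020.
7. A. Vera and S. Banerjee, *The Bayesian prophet: a low-regret framework for online decision making*, arXiv:1901.05028.
8. A. Arlotto and I. Gurvich, *Uniformly bounded regret in the multisecretary problem*, Stochastic Systems 9 (2019), 231–260.
9. N. Karmarkar and R.M. Karp, *An efficient approximation scheme for the one-dimensional bin-packing problem*, Proc. 23rd FOCS (1982), 312–320.
10. E.G. Coffman, Jr., C. Courcoubetis, M.R. Garey, D.S. Johnson, P.W. Shor, R.R. Weber, and M. Yannakakis, *Bin packing with discrete item sizes, Part I: Perfect packing theorems and the average case behavior of optimal packings*, SIAM J. Discrete Math. 13 (2000), 384–402.
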